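# ON DIFFERENCES OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every bounded linear operator from a superreflexive Banach lattice to its dual is a difference of two continuous monotone operators. For a Banach lattice $E$, the derivative of the duality pairing on $E\times E^*$ has such a decomposition if and only if $E$ is superreflexive. It follows that the equivalence between convexity and monotonicity does not pass to differences, even for quadratic forms. We also give, on every infinite dimensional Banach space, a $C^1$ function which is not a difference of continuous convex functions, although for every $n$ its derivative is a difference of two $n$-cyclically monotone operators.

## 1. Introduction

Convexity can be recognized by comparing subgradients two at a time: a lower semicontinuous function with a monotone Clarke subdifferential is convex. This was shown by Poliquin [14] in finite dimensions, by Correa, Jofré and Thibault [3] in reflexive spaces, and by Luc [11] in all Banach spaces. For differences of continuous convex functions (d.c. functions), the corresponding criterion asks for two *cyclically* monotone operators; see for instance [4]. By Rockafellar's theorem [17], this amounts to asking for the two convex functions themselves. Since a monotone subdifferential is automatically cyclically monotone, one may hope that monotone operators suffice here too.

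For quadratic forms the convex side of the question is completely understood. Kalton, Konyagin and Veselý [7] proved that a continuous quadratic form is d.c. exactly when its derivative is a UMD operator, that is, satisfies the unconditionality estimate for martingale differences. This decomposes every symmetric operator on a UMD space into monotone ones. It also shows that convex potentials cannot decompose the duality pairing of any other space.

We show that monotone operators go well beyond this limit. Every bounded linear operator $X\to X^*$ is a difference of continuous monotone operators whenever the complexification of $X$ has an equivalent sectorial norm, as defined below. This covers all superreflexive Banach lattices (Theorem 3.1). The construction is explicit and rests on an extremal problem in a vector valued Hardy space. For lattices $E$, the decomposition on $E\times E^*$ characterizes superreflexivity (Theorem 3.2). Bourgain's superreflexive lattice without UMD then gives a quadratic form which is nowhere d.c., although its derivative is a difference of maximal monotone operators. Finally, for general $C^1$ functions we show that no finite order of cyclic monotonicity suffices, in any infinite dimensional Banach space (Theorem 3.4).

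## 2. Preliminaries

Spaces are real unless they are called complex. A map $M:U\subset X\to X^*$ is *$n$-cyclically monotone* if
$$\sum_{l=1}^n\langle M(x_l),x_{l+1}-x_l\rangle\le0\qquad\text{for all }x_1,\dots,x_n\in U,\quad x_{n+1}=x_1 .$$
The case $n=2$ is monotonicity. A map $T:U\to X^*$ is a difference of two monotone operators if and only if some $M:U\to X^*$ satisfies
$$|\langle T(x)-T(x'),x-x'\rangle|\le\langle M(x)-M(x'),x-x'\rangle\qquad(x,x'\in U).\tag{1}$$
Indeed, if $T=M_1-M_2$ one takes $M=M_1+M_2$, and conversely $T=(M+T)-M$. Multivalued operators give nothing more, since one can pass to selections. When two points are compared, $\Delta$ denotes the difference of the values of a quantity at these points.

For a complex Banach space $E$, the pairing of $E^*$ and $E$ is complex bilinear. If $E$ is smooth, its duality map $J$ is defined by $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$, and $\operatorname{Re}Jx$ is the derivative of $\frac12\|\cdot\|^2$ at $x$. We call $E$ *sectorial* if it is uniformly convex and uniformly smooth and, for some constant $\kappa$,
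$$|\langle Jx-Jx',x-x'\rangle|\le\kappa\operatorname{Re}\langle Jx-Jx',x-x'\rangle\qquad(x,x'\in E).\tag{2}$$
A *$\theta$-Hilbertian* space is a complex interpolation space $(E_0,H)_\theta$, where $0<\theta<1$, $H$ is a Hilbert space and $E_0$ is any Banach space.

We shall use two known facts.

**(A)** A Banach lattice is superreflexive if and only if it does not contain the spaces $\ell^1_d$ uniformly. In that case it has an equivalent lattice norm which is $p$-convex and $p'$-concave with constants one, for some $1<p<2$ and $1/p+1/p'=1$ [10, Sections 1.d, 1.f]. The complexification of a separable lattice with such a norm is $\theta$-Hilbertian with $\theta=2/p'$ (Pisier [12]).

**(B)** A continuous quadratic form $q$ on a Banach space is d.c. if and only if the linear operator $q'$ is a UMD operator [7]. This means that $\|\sum\pm\, q'(d_k)\|_{L^2}\le C\|\sum d_k\|_{L^2}$ for all signs and all finite martingale difference sequences $(d_k)$.

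The first lemma is Stein's argument for the analyticity of diffusion semigroups [19], applied on a space of two points.

**LEMMA 2.1.** *Every quotient of a closed subspace of a $\theta$-Hilbertian space is sectorial, with $\kappa=1/\sin(\pi\theta/2)$. The complexification of a superreflexive Banach lattice has an equivalent sectorial norm.*

PROOF. Let $E=(E_0,H)_\theta$. We use the isometric interpolation formula for vector valued $\ell^p$ spaces [1, Section 5.1].

The map $(x,x')\mapsto(x+x',x-x')$ has norm at most $1$ from $\ell^1_2(E_0)$ to $\ell^\infty_2(E_0)$, and at most $\sqrt2$ on $\ell^2_2(H)$. Hence it has norm at most $2^{1/p'}$ from $\ell^p_2(E)$ to $\ell^{p'}_2(E)$, where $p'=2/\theta$. This is Clarkson's inequality. It passes to subspaces and quotients, and gives uniform convexity and uniform smoothness.

For complex $\rho$ put
$$U_\rho(x,x')=\tfrac{1+\rho}2\,(x,x')+\tfrac{1-\rho}2\,(x',x).$$
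This is a contraction of $\ell^2_2(E_0)$ if $0\le\rho\le1$, and of $\ell^2_2(H)$ if $|\rho|\le1$. For $t>0$, the entire function $\rho(s)=\exp(-te^{\pm i\pi s/2})$ has modulus at most one on the strip $0\le\operatorname{Re}s\le1$, and takes values in $(0,1)$ when $\operatorname{Re}s=0$. Applying $U_{\rho(s)}$ to the analytic functions which define the interpolation norm shows that $U_{\rho(\theta)}$ is a contraction of $\ell^2_2(E)$. This property also passes to subspaces and quotients.

In any of these spaces, with $c=(1-\rho(\theta))/2$ and $d=x-x'$, the subgradient inequality gives
$$\|x\|^2+\|x'\|^2\ge\|x-cd\|^2+\|x'+cd\|^2\ge\|x\|^2+\|x'\|^2-2\operatorname{Re}\big(c\langle Jx-Jx',d\rangle\big).$$
Cancel the squares, divide by $t$ and let $t\to0$. We obtain $\operatorname{Re}\big(e^{\pm i\pi\theta/2}\langle Jx-Jx',d\rangle\big)\ge0$ for both signs, which is (2).

For a lattice, take the norm given by (A). Clarkson's inequality and (2) involve only two vectors, and their constants depend only on $\theta$. It therefore suffices to apply the first part to separable sublattices. ∎

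The next lemma is the heart of the paper. Prescribing the value and the derivative of a vector valued analytic function is familiar from the work of Rochberg and Weiss [15]. Here we prescribe the value and attach a multiplier to the derivative.

**LEMMA 2.2.** *Let $E$ be sectorial. There are maps $\alpha:E\times E^*\to E^*$ and $\beta:E\times E^*\to E$, uniformly continuous on bounded sets, such that $\|\alpha(x,y)\|$ and $\|\beta(x,y)\|$ do not exceed $\|x\|+2\|y\|$, and for any two points of $E\times E^*$,*
$$|\langle\Delta y,\Delta x\rangle|\le\kappa\operatorname{Re}\big(\langle\Delta\alpha,\Delta x\rangle+\langle\Delta y,\Delta\beta\rangle\big).\tag{3}$$

PROOF. Integrals are taken over the unit circle, with variable $\zeta$ and normalized measure. Write $\hat w(k)=\int\zeta^{-k}w$. The space $L^2(E)$ is uniformly convex and uniformly smooth. Let $H^2$ be its closed subspace defined by $\hat w(k)=0$ for $k<0$. By Fejér's theorem, the polynomials in $\zeta$ are dense in $H^2$.

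Given $(x,y)$, let $w$ be the unique solution of the problem
$$\text{minimize}\quad\tfrac12\int\|w\|^2-\operatorname{Re}\langle y,\hat w(1)\rangle\quad\text{over }w\in H^2\text{ with }\hat w(0)=x.\tag{4}$$
Put $w^*=J\circ w\in L^2(E^*)$, and define
$$\alpha(x,y)=\int w^*,\qquad\beta(x,y)=\hat w(1).$$
Comparison with the constant function $x$ gives $\frac12\|w\|_2^2-\|y\|\|w\|_2\le\frac12\|x\|^2$. Hence $\|w^*\|_2=\|w\|_2\le\|x\|+2\|y\|$, and the bounds on $\alpha,\beta$ follow.

Vary $w$ in (4) in the directions $\zeta^ke$ and $i\zeta^ke$, where $e\in E$ and $k\ge1$. We get $\int\zeta w^*=y$, and $\int\zeta^kw^*=0$ for $k\ge2$. Consequently
$$\int\langle w^*,h\rangle=\langle\alpha(x,y),\hat h(0)\rangle+\langle y,\hat h(1)\rangle\tag{5}$$
for all polynomials $h$, and so for all $h\in H^2$.

Subtract the identities (5) belonging to two points. Take first $h=\Delta w$ and then $h=\zeta\Delta w$. This yields
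$$\int\langle\Delta w^*,\Delta w\rangle=\langle\Delta\alpha,\Delta x\rangle+\langle\Delta y,\Delta\beta\rangle,\qquad\int\zeta\,\langle\Delta w^*,\Delta w\rangle=\langle\Delta y,\Delta x\rangle.\tag{6}$$
Applying (2) at almost every $\zeta$, we obtain
$$|\langle\Delta y,\Delta x\rangle|\le\int|\langle\Delta w^*,\Delta w\rangle|\le\kappa\operatorname{Re}\int\langle\Delta w^*,\Delta w\rangle,$$
which is (3).

On a bounded subset of $E\times E^*$, the first identity in (6) gives
$$\operatorname{Re}\int\langle\Delta w^*,\Delta w\rangle\le C(\|\Delta x\|+\|\Delta y\|).$$
The map $w\mapsto w^*$ is the duality map of $L^2(E)$, so it is uniformly monotone and uniformly continuous on bounded sets. Thus $w$, $w^*$, $\alpha$ and $\beta$ are uniformly continuous functions of $(x,y)$ on bounded sets. ∎

For $\ell^1_d$ there is no such pair of maps with bounds independent of $d$.

**LEMMA 2.3.** *There is no constant $C$ with the following property: for every $d$ there are maps $a,b$ from $\{(\xi,\eta)\in\mathbb R^d\times\mathbb R^d:\|\xi\|_1\le1,\ \|\eta\|_\infty\le1\}$ to $\mathbb R^d$ such that $\|a\|_\infty\le C$, $\|b\|_1\le C$ and*
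$$|\langle\Delta\eta,\Delta\xi\rangle|\le\langle\Delta a,\Delta\xi\rangle+\langle\Delta\eta,\Delta b\rangle.\tag{7}$$

PROOF. Suppose $C$ exists. After averaging over the permutations of the coordinates, we may assume that $a$ and $b$ commute with them. Compare a point $(\xi,\eta)$ with its image under the transposition of $i$ and $i'$. Then (7) shows that the coordinates of $a$ and $b$ at this point satisfy
$$(a_i-a_{i'})(\xi_i-\xi_{i'})+(b_i-b_{i'})(\eta_i-\eta_{i'})\ge|\xi_i-\xi_{i'}|\,|\eta_i-\eta_{i'}|.\tag{8}$$
Moreover, $(a_i,b_i)=(a_{i'},b_{i'})$ whenever $(\xi_i,\eta_i)=(\xi_{i'},\eta_{i'})$.

Fix integers $m,N\ge2$ and put $L=2N+m$. Choose $d$ and $(\xi,\eta)$ so that the pairs $(\xi_i,\eta_i)$ are
$$(2^{-k}/L,\ j/m),\qquad1\le k\le N,\quad0\le j\le m,$$
each repeated $2^k$ times if $j\in\{0,m\}$ and taken once otherwise. Then $\|\xi\|_1\le1$. Let $a_{k,j},b_{k,j}$ be the corresponding coordinates of $a,b$, and set
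$$S_k=\sum_{j=0}^{m-1}(a_{k,j}+a_{k,j+1}),\qquad D_k=b_{k,m}-b_{k,0}.$$
We have $|S_k|\le2mC$ and $\sum_k2^k|D_k|\le C$.

Apply (8) to the indices $(k,j+1),(k+1,j)$ and to the indices $(k,j),(k+1,j+1)$. Adding these inequalities over $0\le j<m$ and multiplying by $2^{k+1}L$ gives
$$S_k-S_{k+1}+\frac Lm\,2^{k+1}(D_k+D_{k+1})\ge2.$$
Summation over $1\le k<N$ yields $4mC+3C(2N+m)/m\ge2(N-1)$. Letting $N\to\infty$, we find $C\ge m/3$. Since $m$ is arbitrary, this is impossible. ∎

Our last lemma prepares the nonquadratic example. Its logarithmic weights are in the spirit of Kalton and Peck [8]. Put
$$\lambda(s)=\log(1+1/s),\qquad\varphi(s)=\int_0^s\lambda(t)\,dt,\qquad s_j(u)=\sum_{i\ge j}u_i^2\quad(u\in\ell^2).$$
The function $\lambda$ is positive, decreasing, convex and square integrable on $(0,\infty)$. Also $|\lambda'|$ is decreasing and $|\lambda'(s)|\le1/s$.

**LEMMA 2.4.** *The function $\psi(u)=\sum_{j\ge1}(-1)^j\varphi(s_j(u))$ is Lipschitz and of class $C^1$ on $\ell^2$. For every $n\ge2$, its gradient is a difference of two continuous $n$-cyclically monotone operators.*

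PROOF. The series is alternating, and its tail from the index $m$ is at most $\varphi(s_m(u))$ in absolute value. So $\psi$ is continuous. Define
$$P(u)_j=2u_j\lambda(s_j),\qquad Q(u)_j=2u_j\sum_{i\le j}(-1)^i\lambda(s_i),$$
both being zero when $u_j=0$. An alternating sum of nonnegative nondecreasing terms is bounded in absolute value by its last term. Hence $|Q_j|\le|P_j|\le2|u_j|\lambda(u_j^2)$, and all these coordinates are continuous. Furthermore,
$$\sum_{j\ge m}P(u)_j^2\le4\int_0^{s_m(u)}\lambda(t)^2\,dt .$$
Thus $P$ and $Q$ are bounded continuous maps of $\ell^2$ into itself. On each coordinate subspace $\mathbb R^m$, $Q$ is the gradient of $\psi$. The identity $\psi(u+h)-\psi(u)=\int_0^1\langle Q(u+th),h\rangle\,dt$ then extends to $\ell^2$ by continuity, so $\nabla\psi=Q$.

It remains to show that $P\pm Q+80nI$ is $n$-cyclically monotone for both signs. By continuity we may work in $\mathbb R^m$. By a passage to the limit we may also replace every $s_j$ with $s_j+\varepsilon$, where $\varepsilon>0$; we keep the notation $s_j$. The Jacobian of $R=P\pm Q$ is then $D+B$, where $D$ is diagonal and
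$$D_{jj}=2\lambda(s_j)\pm2\sum_{i\le j}(-1)^i\lambda(s_i)\ge0,$$
$$B_{jk}=4u_ju_k\Big(\mathbf 1_{k\ge j}\,\lambda'(s_j)\pm\sum_{i\le\min(j,k)}(-1)^i\lambda'(s_i)\Big).$$
The bound on alternating sums gives $|B_{jk}|\le8|u_ju_k|/\max(s_j,s_k)$.

The kernel $1/\max(s,t)$ defines an operator of norm $4$ on $L^2(0,\infty)$ [5, Theorem 341]. To $h\in\mathbb R^m$ associate the function equal to $|h_j/u_j|$ on $(s_{j+1},s_j]$ whenever $u_j\ne0$, and zero elsewhere. Its $L^2$ norm is at most $\|h\|$. Testing the kernel on two such functions gives $\|B\|\le32$.

Consider a closed polygon with vertices $u^1,\dots,u^n$ and sides $h_l=u^{l+1}-u^l$, and put $\sigma=\sum\|h_l\|^2$. Since $\langle R'h,h\rangle\ge-32\|h\|^2$, we have
$$\sum_l\langle R(u^l),h_l\rangle\le\oint\langle R,du\rangle+16\sigma .$$
The Jacobian differs from its transpose by at most $64$ in norm. Stokes' formula on the triangles $u^1u^lu^{l+1}$ therefore bounds the integral by $32(\sum\|h_l\|)^2\le32n\sigma$. Finally, $\sum_l\langle u^l,h_l\rangle=-\sigma/2$. So the cyclic sum for $R+80nI$ is at most $(16+32n-40n)\sigma\le0$. ∎

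## 3. Monotone decompositions

We begin with the decomposition theorem.

**THEOREM 3.1.** *Let $X$ be a Banach space whose complexification has an equivalent sectorial norm, for instance a superreflexive Banach lattice. Then every bounded linear operator $T:X\to X^*$ is a difference $M_1-M_2$ of two monotone operators $M_i:X\to X^*$. They can be chosen uniformly continuous on bounded sets, hence maximal monotone, and with $\|M_i(x)\|\le C\|x\|$.*

PROOF. Superreflexive lattices satisfy the hypothesis by Lemma 2.1. Let $E$ be the complexification of $X$ with a sectorial norm. Extending the form $\langle Tx,v\rangle$ complex bilinearly gives a bounded operator $\tilde T:E\to E^*$. With $\alpha,\beta$ from Lemma 2.2, define $M:X\to X^*$ by
$$\langle M(x),v\rangle=\kappa\operatorname{Re}\big(\langle\alpha(x,\tilde Tx),v\rangle+\langle\tilde Tv,\beta(x,\tilde Tx)\rangle\big),\qquad v\in X.$$
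Inequality (3) for the points $(x,\tilde Tx)$ and $(x',\tilde Tx')$ is exactly (1). Take $M_1=M+T$ and $M_2=M$. Their continuity and growth follow from Lemma 2.2. ∎

For the converse we consider, for a real Banach space $E$, the quadratic form
$$q_E(x,y)=\langle y,x\rangle\qquad\text{on }Z=E\times E^*.$$

**THEOREM 3.2.** *If $q_E'$ is a difference of two monotone operators on some open ball of $Z$, then $E$ does not contain the spaces $\ell^1_d$ uniformly. For a Banach lattice $E$, the following are equivalent:*

*(i) $E$ is superreflexive;*

*(ii) every bounded linear operator $Z\to Z^*$ is a difference of two continuous monotone operators;*

*(iii) $q_E'$ is a difference of two monotone operators on some open ball.*

PROOF. If $E$ is a superreflexive lattice, so is $Z$. Thus (i) implies (ii) by Theorem 3.1, and (ii) clearly implies (iii). In view of (A), only the first assertion remains to be proved.

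Let $M$ satisfy (1) on a ball, with $T=q_E'$. A monotone operator is locally bounded in the interior of its domain [16]. Since $T$ is linear, (1) is preserved when $M$ is replaced by $r^{-1}M(z_0+r\,\cdot)$. We may thus assume that $M$ is defined for $\|x\|,\|y\|<6$, that its components $\alpha\in E^*$ and $\beta\in E^{**}$ have norms at most $C$, where $C>0$, and that
$$|\langle\Delta y,\Delta x\rangle|\le\langle\Delta\alpha,\Delta x\rangle+\langle\Delta\beta,\Delta y\rangle.\tag{9}$$

Suppose $E$ contains the $\ell^1_d$ uniformly, and hence almost isometrically. Fix $d$ and a linear map $A:\ell^1_d\to E$ with $\frac12\|\xi\|_1\le\|A\xi\|\le\|\xi\|_1$. By the Hahn–Banach theorem, each vertex of the cube $[-1,1]^d$ equals $A^*y$ for some $y$ with $\|y\|\le2$. Choose one such functional for each vertex, and let $G\subset E^*$ be their span. Then every point of the cube has a preimage in $G$ of norm at most $2$.

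On a finite dimensional domain in $\ell^1_d\times G$, consider
$$a_0(\xi,y)=A^*\alpha(A\xi,y),\qquad b_0(\xi,y)=\beta(A\xi,y)|_G .$$
The pair $(a_0,b_0)$ is monotone, hence continuous almost everywhere. Convolution with a smooth probability density of small support preserves (9) and the bounds. So we may assume that the pair is continuous for $\|\xi\|_1\le1$, $\|y\|\le5$.

Let $\|\xi\|_1\le1$ and $\|\eta\|_\infty\le1$, and put
$$\Pi=\{y\in G:A^*y=\eta,\ \|y\|\le5\}.$$
By Kakutani's fixed point theorem, there is $y\in\Pi$ which minimizes over $\Pi$ the convex function
$$y'\mapsto\langle b_0(\xi,y),y'\rangle+3C\|y'\|.$$
Comparison with a point of norm at most $2$ gives $2C\|y\|\le8C$. So the constraint $\|y\|\le5$ is inactive. Hence there is a subgradient $j$ of the norm of $G$ at $y$ such that $b_0(\xi,y)+3Cj$ vanishes on $G\cap\ker A^*$. This functional has the form $y'\mapsto\langle A^*y',b\rangle$ with $\|b\|_1\le8C$.

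Make such a choice for each $(\xi,\eta)$, and set $a=a_0(\xi,y)$. By (9) and the monotonicity of the subdifferential of the norm,
$$\langle\Delta a,\Delta\xi\rangle+\langle\Delta\eta,\Delta b\rangle=\langle\Delta a_0,\Delta\xi\rangle+\langle\Delta b_0+3C\Delta j,\Delta y\rangle\ge|\langle\Delta\eta,\Delta\xi\rangle|.$$
The bounds on $a,b$ do not depend on $d$, which contradicts Lemma 2.3. ∎

Bourgain [2] constructed a superreflexive Banach lattice which is not a UMD space. The following statement therefore separates the convex and the monotone problem.

**COROLLARY 3.3.** *Let $E$ be a superreflexive Banach lattice which is not UMD. Then $q_E'$ is a difference of two continuous maximal monotone operators on $Z$, but $q_E$ is not d.c. on any open ball.*

PROOF. Write $q=q_E$. The first assertion follows from Theorem 3.1. The operator $q'$ is an isomorphism and $Z$ is not UMD, so by (B) $q$ is not d.c. on $Z$. We pass from balls to the whole space by a gluing argument of the kind used by Hartman [6].

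Suppose $q$ is d.c. on a ball. After a translation and a dilation, there is a continuous function $g$ on the open unit ball such that $g\pm q$ are convex and $|g|\le C$, where $C>0$. For $k\ge0$ and $\|z\|<2^k$ put
$$g_k(z)=4^k\big(g(2^{-k}z)+48C(2^{-k}\|z\|-\tfrac18)\big).$$
The functions $g_k\pm q$ are convex. For $2^{k-1}\le\|z\|<2^k$ we have
$$g_{k+1}(z)-g_k(z)\ge4^k(-5C+6C)>0.$$
Also $g_k\to-\infty$ uniformly on bounded sets. So near each point, $h(z)=\max\{g_k(z):2^k>\|z\|\}$ is the maximum of a fixed finite family of the $g_k$. It follows that $h\pm q$ are continuous and convex on $Z$. Then $q=\frac12(h+q)-\frac12(h-q)$ is d.c., a contradiction. ∎

For functions which need not be quadratic, no assumption on the geometry of the space is needed. We test for the d.c. property along martingales, as in [7], [9].

**THEOREM 3.4.** *On every infinite dimensional Banach space $X$ there is a Lipschitz $C^1$ function $f$ such that:*

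*(i) for every $n\ge2$, $f'$ is a difference of two continuous $n$-cyclically monotone operators on $X$;*

*(ii) $f$ is not d.c. on any open ball containing $0$, and if $X$ is separable, it is not d.c. on any open ball.*

PROOF. By Dvoretzky's theorem in $X^*$, for every $N$ there is an operator $X\to\ell^2_N$ of norm at most one such that the image of the unit ball contains the ball of radius $1/3$. It can be chosen to vanish on any prescribed finite set.

Let $\psi$ be as in Lemma 2.4, with Lipschitz constant $\Lambda$. Put $m_1=0$ and $\varepsilon_1=1/2$. Given $m_k$ and $\varepsilon_k$, choose $N_k$ so large that, with $\delta_k=\varepsilon_k/(k\sqrt{N_k})$,
$$N_k\varphi(\delta_k^2)\ge k(m_k+1).\tag{10}$$
This is possible because $\varphi(s)/s\to\infty$ as $s\to0$. Take an operator $A_k:X\to\ell^2_{N_k}$ as above. If $X$ is separable, let $A_k$ vanish on the first $k$ terms of a fixed dense sequence. Set $m_{k+1}=m_k+N_k$, and choose $0<\varepsilon_{k+1}\le\varepsilon_k/2$ with $2\Lambda k\varepsilon_{k+1}\le1/N_k$.

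Define $A:X\to\ell^2$ by placing $\varepsilon_kA_kx$ in the coordinates $m_k+1,\dots,m_{k+1}$. Then $\|A\|\le1$. Put $f=\psi\circ A$. The passage from an operator $R$ on $\ell^2$ to $A^*RA$ preserves continuity and $n$-cyclic monotonicity. So (i) follows from Lemma 2.4.

To prove (ii), let $x_0$ be zero or a term of the dense sequence. Suppose $f=g_1-g_2$ on a ball $U$ centered at $x_0$, with $g_1,g_2$ continuous and convex. Shrinking $U$, we may assume that they are bounded. Take $k$ so large that $A_kx_0=0$, the radius of $U$ exceeds $3/k$, and $\|x\|\le k$ on $U$. Write $N=N_k$ and $\delta=\delta_k$.

For each $\sigma\in\{-1,1\}^N$ choose $x_\sigma$ with $\|x_\sigma-x_0\|\le3/k$ and $\varepsilon_kA_kx_\sigma=\delta\sigma$. Let $\sigma$ be uniformly distributed, and put $\xi_l=\mathbb E(x_\sigma\mid\sigma_1,\dots,\sigma_l)$. This martingale takes its values in $U$, and
$$\varepsilon_kA_k\xi_l=\delta(\sigma_1,\dots,\sigma_l,0,\dots,0).$$
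Consider the seminorm
$$V(F)=\sum_{l=1}^N|\mathbb EF(\xi_l)-\mathbb EF(\xi_{l-1})|.$$
If $F$ is convex, the sum telescopes by Jensen's inequality, and $V(F)\le2\sup_U|F|$. In particular $V(f)\le C_1$, with $C_1$ independent of $k$.

Let $A^{(k)}$ be obtained from $A$ by setting the coordinates beyond $m_{k+1}$ equal to zero. Split $\psi\circ A^{(k)}=F_1+F_2$, where $F_1$ collects the terms of the series with $j\le m_k$, and $F_2$ those with $m_k<j\le m_{k+1}$. By the choice of $\varepsilon_{k+1}$, we have $|f-F_1-F_2|\le1/N$ on $U$. Hence
$$V(f-F_1-F_2)\le2.$$

The function $t\mapsto\varphi(t^2)+2t^2$ is convex and increasing for $t\ge0$. So each term of $F_1$ is a difference of two convex functions which are bounded on $U$ independently of $j$ and $k$. Therefore $V(F_1)\le C_2m_k$, with $C_2$ independent of $k$.

Finally,
$$F_2(\xi_l)=(-1)^{m_k}\sum_{i=1}^l(-1)^i\varphi\big((l-i+1)\delta^2\big),$$
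which does not depend on $\sigma$. Put $e_r=\varphi(r\delta^2)-\varphi((r-1)\delta^2)$. Since $\lambda$ is positive and convex, so is the sequence $(e_r)$. For odd $l$ we get
$$|F_2(\xi_l)-F_2(\xi_{l-1})|=|e_1-e_2+\dots+e_l|=\frac{e_1+e_l}2+\frac12\sum_{\substack{1<r<l\\ r\text{ even}}}(e_{r-1}-2e_r+e_{r+1})\ge\frac{\varphi(\delta^2)}2 .$$
Thus $V(F_2)\ge N\varphi(\delta^2)/4$. Together with (10), these estimates give
$$k(m_k+1)/4\le C_1+2+C_2m_k,$$
which is false for large $k$. ∎

## 4. A final remark

The maps of Lemma 2.2 do have a potential, though not a convex one. Let $K(x,y)$ be the optimal value of (4). Then $K$ is convex in $x$ and concave in $y$. By (5), $\alpha$ is a subgradient of $K$ in $x$, and by definition $-\beta$ is a supergradient in $y$. So $(\alpha,\beta)$ is the monotone operator which Rockafellar [18] associates with the saddle function $K$. For a Banach lattice $E$, inequality (1) with $T=q_E'$ can thus be satisfied by subgradients of a continuous convex function exactly when $E$ is UMD. It can be satisfied by the operator of a saddle function exactly when $E$ is superreflexive.

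Outside the class of lattices we have not obtained a characterization. An equivalent sectorial norm on the complexification of $E\times E^*$ is sufficient for the decomposition of $q_E'$, and the absence of uniform copies of $\ell^1_d$ is necessary. We do not know whether superreflexivity is sufficient in general, or whether it is necessary. By Lemma 2.1, if the conclusion of Theorem 3.1 fails on a superreflexive space, then its complexification is not isomorphic to any quotient of a subspace of a $\theta$-Hilbertian space. The first of these two questions is therefore tied to Pisier's problem of representing superreflexive spaces by interpolation [12], [13].

## References

1. J. Bergh and J. Löfström, *Interpolation Spaces. An Introduction*, Springer, 1976.
2. J. Bourgain, Some remarks on Banach spaces in which martingale difference sequences are unconditional, *Ark. Mat.* 21 (1983), 163–168.
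3. R. Correa, A. Jofré and L. Thibault, Characterization of lower semicontinuous convex functions, *Proc. Amer. Math. Soc.* 116 (1992), 67–72.
4. A. Elhilali Alaoui, Caractérisation des fonctions D.C., *Ann. Sci. Math. Québec* 20 (1996), 1–13.
5. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge Univ. Press, 1952.
6. P. Hartman, On functions representable as a difference of convex functions, *Pacific J. Math.* 9 (1959), 707–713.
7. N. Kalton, S. V. Konyagin and L. Veselý, Delta-semidefinite and delta-convex quadratic forms in Banach spaces, *Positivity* 12 (2008), 221–240.
8. N. J. Kalton and N. T. Peck, Twisted sums of sequence spaces and the three space problem, *Trans. Amer. Math. Soc.* 255 (1979), 1–30.
9. E. Kopecká and J. Malý, Remarks on delta-convex functions, *Comment. Math. Univ. Carolin.* 31 (1990), 501–510.
10. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979.
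11. D. T. Luc, On the maximal monotonicity of subdifferentials, *Acta Math. Vietnam.* 18 (1993), 99–106.
12. G. Pisier, Some applications of the complex interpolation method to Banach lattices, *J. Analyse Math.* 35 (1979), 264–281.
13. G. Pisier, Complex interpolation between Hilbert, Banach and operator spaces, *Mem. Amer. Math. Soc.*, no. 978 (2010).
14. R. A. Poliquin, Subgradient monotonicity and convex functions, *Nonlinear Anal.* 14 (1990), 305–317.
15. R. Rochberg and G. Weiss, Derivatives of analytic families of Banach spaces, *Ann. of Math.* 118 (1983), 315–347.
16. R. T. Rockafellar, Local boundedness of nonlinear, monotone operators, *Michigan Math. J.* 16 (1969), 397–407.
17. R. T. Rockafellar, On the maximal monotonicity of subdifferential mappings, *Pacific J. Math.* 33 (1970), 209–216.
18. R. T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, *Proc. Sympos. Pure Math.* 18, Part 1, Amer. Math. Soc., 1970, 241–250.
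19. E. M. Stein, *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*, Princeton Univ. Press, 1970.
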